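# On the Size of Dependent Set Branching Trees for Linear Programs with Overlapping Cardinality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dependent set branching splits a cardinality constrained linear program into two subproblems by adding circuit constraints. Fischer and Pfetsch characterized the valid splits and those that partition the bases of the conflict hypergraph. Their theorem does not bound the number of constraints to be added, and this article proves a quantitative version. Let $b$ be the number of bases and $N$ the total number of vertices, circuits, and bases. Every conflict hypergraph has a complete branching tree with $O(N^4)$ constraints per node and $b^{O(\log N/\log\log\log N)}$ leaves. For circuits of bounded order, the exponent drops to $O(\log N/\log\log N)$. For conflict graphs of bounded fractional chromatic number, longer constraint lists give total size $N^{O(\sqrt{\log N})}$. In the worst case, branching on single variables needs exponent $\Omega(\log N)$, and partitioning the bases needs $2^{N^{\Omega(1)}}$ constraints. The results are structural: the rules use the list of bases and ignore the linear constraints.

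## 1 Introduction

We consider *Cardinality Constrained Linear Programming Problems*

$$
\text{(CCLP)}\qquad \max\{c^\top x \;:\; Ax\le h,\ x\ge 0,\ \|x_C\|_0\le |C|-1\ \text{ for all } C\in\mathcal C\},
$$

where $\|x_C\|_0$ counts the nonzero entries of $x$ with index in $C$. The family $\mathcal C$ is an antichain of nonempty subsets of $V=\{1,\dots,n\}$. Its members are the *circuits* of the *conflict hypergraph* $\mathcal H=(V,\mathcal C)$. The *order* of a circuit is its cardinality, and the largest order is the *rank* of $\mathcal H$.

A set is *independent* if it contains no circuit, and a maximal independent set is a *basis*. We write $\mathcal I$ for the independent sets and $\mathcal B$ for the bases, and put

$$m:=|\mathcal C|,\qquad b:=|\mathcal B|,\qquad N:=n+m+b .$$

Logarithms are binary, and asymptotic statements refer to $N\to\infty$.

### 1.1 Branching Trees and Independence Systems

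A *node* is a list $\mathcal D\supseteq\mathcal C$ of subsets of $V$, each standing for a constraint $\|x_D\|_0\le|D|-1$. Let $\mathcal I(\mathcal D)$ consist of the sets that contain no member of $\mathcal D$. A *dependent set branching* replaces $\mathcal D$ by lists $\mathcal D_1,\mathcal D_2\supseteq\mathcal D$ with $\mathcal I(\mathcal D)=\mathcal I(\mathcal D_1)\cup\mathcal I(\mathcal D_2)$. By the main branching theorem of Fischer and Pfetsch [10, Theorem 6.7], this equation holds if and only if

$$D_1\cup D_2\notin\mathcal I(\mathcal D)\qquad\text{for all } D_1\in\mathcal D_1,\ D_2\in\mathcal D_2. \tag{1.1}$$

Indeed, a set lies outside both children exactly if it contains such a union. (In [10] the equation is printed for sets of bases, but it must be read for independence systems. On the path $1$–$2$–$3$, the valid disjunction $x_1=0\vee x_2=0$ creates the new basis $\{3\}$.)

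A variable $j$ is *free* at $\mathcal D$ if $\{j\}\in\mathcal I(\mathcal D)$. A tree of branchings with root $\mathcal C$ is *complete* if the free variables of each leaf form a member of $\mathcal I$. The feasible set of (CCLP) is then the union of the LP-relaxations of the leaves. The *size* of a tree is the total length of its lists.

The second half of [10, Theorem 6.7] states that the children partition the bases of $\mathcal D$ exactly if each child forbids everything that (1.1) permits. Using only such branchings gives a *partition tree*, which has $2b-1$ nodes [10, Lemma 6.3]. The lengths of the lists remain uncontrolled. We ask how small a complete tree can be when the lists must be short.

### 1.2 Literature Overview

Neighborhood branching [10, 11] keeps the lists short, and it corresponds to a decision tree for the independence function. The bound of Ehrenfeucht and Haussler [6] gives such trees of size $N^{O(\log^2N)}$. On graphs, halving the set of bases gives $N^{O(\log N)}$. Decision trees can require size $N^{\Omega(\log N)}$, see Jukna et al. [13]. Elbassioni [8] recently proved this bound for a general class of two-child procedures that restrict one variable at a time.

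Listing the bases is the dualization problem. It is solvable in time polynomial in $N$ for graphs [18], and in time $N^{O(\log N/\log\log N)}$ in general, see Fredman and Khachiyan [12]. Other quasi-polynomial decompositions are given in [4, 7]. The best bound known is $N^{O(\sqrt{\log N/\log\log N})}$, due to Elbassioni, Gajjala, and Ray [9]. It is optimal under the Exponential Time Hypothesis (ETH), see Kobayashi, Kurita, and Wasa [14].

The methods with exponent $o(\log N)$ use multiway decompositions or information from other subproblems. To our knowledge, none of them yields a binary tree with short lists in which every step passes the test (1.1).

Partition trees that remove one basis at a time correspond to Berge multiplication, for which superpolynomial lower bounds appear in [8, 17].

### 1.3 Contribution of this Article

Sections 2 and 3 prepare a new branching rule. The main result is Theorem 4.1. It gives complete trees with lists of length $O(N^4)$ and with exponent $o(\log N)$ for every conflict hypergraph, which no rule branching on single variables can achieve. On conflict graphs, the rule only fixes variables and adds complementarity constraints. Section 5 gives a smaller exponent for graphs of bounded fractional chromatic number, using longer lists. Section 6 compares these bounds with the rules of [10].

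| Rule | Conflict structure | Leaves | Constraints per node |
|---|---|---|---|
| partition [10] | arbitrary | $b$ | $2^{N^{\Omega(1)}}$ in the worst case |
| neighborhood [10] | arbitrary | $b^{\Omega(\log N)}$ in the worst case | polynomial |
| Theorem 4.1 | arbitrary | $b^{O(\log N/\log\log\log N)}$ | $O(N^4)$ |
| Theorem 4.1 | bounded rank | $b^{O(\log N/\log\log N)}$ | $O(N^4)$ |
| Theorem 5.2 | graph of bounded fractional chromatic number | $b^{O(\sqrt{\log n})}$ | $n^{O(1)}b^{O(\sqrt{\log n})}$ |

The improvement concerns the size of branching trees. It does not give a faster algorithm for dualization, or for (CCLP), where $b$ linear programs suffice once $\mathcal B$ is known.

## 2 Elementary Branchings

**Notation 2.1.** Let $\pi$ be the uniform probability measure on $\mathcal B$. For $Z\subseteq V$, define

$$\mathcal B(Z):=\{B\in\mathcal B: Z\subseteq B\},\qquad p(Z):=\pi(\mathcal B(Z)),$$

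and abbreviate $\mathcal B(\{z\})$ by $\mathcal B(z)$. Thus $Z\in\mathcal I$ if and only if $p(Z)>0$.

For $F\in\mathcal I$, the *contraction* $\mathcal H/F$ has vertex set $V\setminus F$, and its circuits are the minimal sets among the $C\setminus F$, $C\in\mathcal C$. A set $I\subseteq V\setminus F$ is independent in $\mathcal H/F$ if and only if $I\cup F\in\mathcal I$. The contraction has $p(F)\,b$ bases, at most $m$ circuits, and no larger rank. A node $\mathcal D$ *lies over* $F$ if $I\cup F\in\mathcal I$ for all $I\in\mathcal I(\mathcal D)$.

**Observation 2.2.** *If $\mathcal D$ lies over $F$, then adding $\mathcal D$ to all lists of a complete tree of $\mathcal H/F$ gives a complete subtree at $\mathcal D$.*

The root keeps its independent sets. The branchings stay valid because the lists of $\mathcal H/F$ only restrict $I\setminus F$. At a leaf, the free variables outside $F$ are independent in $\mathcal H/F$.

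**Lemma 2.3.** *Let $F\in\mathcal I$ and $\mathcal Y\subseteq 2^V$. Suppose that $I\cup F\in\mathcal I$ for every $I\in\mathcal I(\mathcal D)$ that contains a member of $\mathcal Y$. Then*

$$\mathcal D_1:=\mathcal D\cup\{C\setminus F: C\in\mathcal C\},\qquad \mathcal D_2:=\mathcal D\cup\mathcal Y$$

*is a branching, and $\mathcal D_1$ lies over $F$.*

*Proof.* A set $I$ contains no $C\setminus F$ if and only if $I\cup F\in\mathcal I$. Hence every $I\in\mathcal I(\mathcal D)\setminus\mathcal I(\mathcal D_2)$ belongs to $\mathcal I(\mathcal D_1)$. □

We say that this branching *splits off* $F$ and *forbids* $\mathcal Y$. We call $\mathcal D_1$ a *side node* and continue at $\mathcal D_2$.

Fix an integer $K\ge2$. The *saturation* $Z^*$ of $Z\in\mathcal I$ is obtained as follows. Start with $F=Z$, and repeatedly add the smallest $z\notin F$ with $p(F\cup\{z\})>(1-1/K)\,p(F)$. The final set $Z^*$ is independent and satisfies

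$$\pi\big(\mathcal B(Z^*)\setminus\mathcal B(z)\big)\ge p(Z^*)/K\qquad\text{for all } z\notin Z^*. \tag{2.1}$$

The next lemma adapts one case of Algorithm B in [12].

**Lemma 2.4.** *A node over $Z\in\mathcal I$ can be decomposed by at most $nm$ branchings into one node over $Z^*$ and side nodes over sets $F'$ with $p(F')<p(Z)/K$.*

*Proof.* Suppose that the current node lies over $F$ and that $z$ is added next. Consider each circuit $C\ni z$ for which $F':=F\cup(C\setminus\{z\})$ is independent. Split off $F'$ and forbid the set $C\setminus(F\cup\{z\})$. Lemma 2.3 applies, since $I\cup F'=I\cup F$ whenever $I$ contains that set. Moreover, $\mathcal B(F')\subseteq\mathcal B(F)\setminus\mathcal B(z)$, so $p(F')<p(F)/K\le p(Z)/K$.

Let $I$ be independent at the remaining node. A circuit $C\subseteq I\cup F\cup\{z\}$ would contain $z$, and $F\cup(C\setminus\{z\})\subseteq I\cup F$ would be independent. Then $I$ would contain a forbidden set. Hence the remaining node lies over $F\cup\{z\}$. At most $n$ vertices are added, each at the cost of at most $m$ branchings. □

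A set $Z$ is *heavy* if $Z\in\mathcal I$ and $p(Z^*)>1/K$. Otherwise it is *light*. A vertex $u$ *represents* a vertex $y$ if

$$(C\setminus\{u\})\cup\{y\}\ \text{ is light for every circuit } C\ni u .$$

Once all light sets of this form are excluded, every independent set that contains $y$ can be extended by $u$. A single branching then handles all vertices represented by $u$.

**Example 2.5.** In a disjoint union of complete bipartite graphs, a vertex $u$ represents every $y$ on its own side of its own component, because the sets above are edges.

## 3 Existence of Representatives

This section shows that every vertex set contains a vertex that represents a substantial part of it. We start with a density argument in the spirit of stable regularity, see Malliaris and Shelah [16].

**Lemma 3.1.** *Let $\Omega_0\subseteq\mathcal B$ and $g,\theta,\eta\in(0,1)$. Let $I$ be a nonempty finite index set, and let each $i\in I$ carry events $S_i^1,\dots,S_i^k\subseteq\mathcal B$. Then there exist $J\subseteq I$ with $|J|\ge\eta^{1/\theta}|I|$ and a decomposition $\Omega_0=\Omega\,\dot\cup\,P^1\,\dot\cup\cdots\dot\cup\,P^k$ such that the following holds for each $a\in\{1,\dots,k\}$:*

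*(i) $\pi(S_i^a\cap P^a)\le g\,\pi(P^a)$ for all $i\in J$.*

*(ii) For every $P\subseteq\Omega$ with $\pi(P)\ge\theta$, fewer than $\eta|J|$ indices $i\in J$ satisfy $\pi(S_i^a\cap P)\le g\,\pi(P)$.*

*Proof.* Start with $J=I$, $\Omega=\Omega_0$, and all $P^a$ empty. If (ii) fails for some $a$ and $P$, move $P$ from $\Omega$ to $P^a$, and keep only the indices with $\pi(S_i^a\cap P)\le g\,\pi(P)$. This preserves (i) by additivity and retains at least an $\eta$-fraction of $J$. Each step removes measure at least $\theta$ from $\Omega$, so there are at most $1/\theta$ steps. □

Fix a second integer $R\ge2$ and put $t:=\lfloor\log N\rfloor+1$. Define

$$\Lambda:=24\,K^3R\,(4K)^R\log(2t)+\begin{cases}0&\text{if the rank is at most } R,\\[2pt] 4K^3\log(2N)/R&\text{otherwise.}\end{cases}\tag{3.1}$$

In the next lemma, $N$ only has to be an upper bound on $m$ and $b$. The lemma therefore applies to all contractions with the same $\Lambda$.

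**Lemma 3.2.** *Every nonempty set $U\subseteq V$ contains a vertex that represents at least $2^{-\Lambda}|U|$ members of $U$.*

The proof constructs, from a failure of the claim, $t$ binary choices that can be combined freely. This generalizes the fact that an induced matching with $t$ edges forces $2^t$ bases (see, e.g., Balas and Yu [2]). Step 2 is a spread sunflower argument, compare Alweiss et al. [1].

*Proof.* Define

$$g:=\frac1{4K},\qquad \theta:=g^R,\qquad \eta:=\frac1{4(2t)^R},\qquad \varepsilon:=\eta^{1/\theta}.$$

Let $\sigma:=1$ if the rank is at most $R$, and $\sigma:=\varepsilon/\big(2t\,(2N)^{1/R}\big)$ otherwise. Finally, let $\eta_0:=\varepsilon\,\sigma^{K^2}$.

We have $\log(1/\varepsilon)\le 2R(4K)^R\log(2t)$. In the second case, also $\log(1/\sigma)\le 2\log(1/\varepsilon)+\log(2N)/R$. In both cases, it follows that $\eta_0^{4K}\ge2^{-\Lambda}$.

*Step 1: A candidate set.* Apply Lemma 3.1 to the events $\mathcal B(y)$, $y\in U$, with $\Omega_0=\mathcal B$ and parameters $(g,g,\eta_0)$. We obtain $U'\subseteq U$ with $|U'|\ge2^{-\Lambda}|U|$ and $\Omega\subseteq\mathcal B$ such that:

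(a) $\pi(\mathcal B(y)\setminus\Omega)\le g$ for all $y\in U'$.

(b) For every $P\subseteq\Omega$ with $\pi(P)\ge g$, fewer than $\eta_0|U'|$ vertices $u\in U'$ satisfy $\pi(\mathcal B(u)\cap P)\le g\,\pi(P)$.

We claim that some $u\in U'$ represents all of $U'$. Suppose not. Then for each $u\in U'$ there are $y\in U'$ and a circuit $C\ni u$ such that $(C\setminus\{u\})\cup\{y\}$ is heavy. Let $Z_u$ be the saturation of this set. Then $p(Z_u)>4g$ and $\mathcal B(Z_u)\subseteq\mathcal B(y)$. With (a) and (2.1), we get

$$Z_u\cup\{u\}\notin\mathcal I,\qquad \pi(\mathcal B(Z_u)\cap\Omega)>3g,\qquad \pi(\mathcal B(Z_u)\setminus\mathcal B(z))>1/K^2\ \text{ for } z\notin Z_u. \tag{3.2}$$

*Step 2: A common kernel.* If the rank is at most $R$, put $I:=U'$ and $F:=\emptyset$, and go to Step 3.

Otherwise, start with $I:=U'$. While some vertex $z$ lies in at least $\sigma|I|$ of the sets $Z_u$, $u\in I$, but not in all of them, keep only the indices $u$ with $z\in Z_u$. After such a step, $\bigcup_{u\in I}\mathcal B(Z_u)$ is contained in $\mathcal B(z)$. By (3.2), this union has lost measure greater than $1/K^2$. Hence there are fewer than $K^2$ steps, and $|I|\ge\sigma^{K^2}|U'|$ at the end.

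Let $F:=\bigcap_{u\in I}Z_u$. Every vertex outside $F$ lies in fewer than $\sigma|I|$ of the sets $Z_u$, $u\in I$.

The sets $Z_u$ do not all equal $F$. Otherwise $P:=\mathcal B(F)\cap\Omega$ would have measure greater than $3g$ and would be disjoint from $\mathcal B(u)$ for every $u\in I$, contradicting (b). Thus some vertex outside $F$ lies in one of the sets, and consequently $1<\sigma|I|$.

*Step 3: A second application of Lemma 3.1.* Apply the lemma to $I$ with

$$S_u^1=\mathcal B(u),\qquad S_u^2=\mathcal B(Z_u),\qquad \Omega_0=\Omega,$$

and parameters $(g,\theta,\eta)$. We obtain $J\subseteq I$ and $\Omega=\Omega'\,\dot\cup\,P^1\,\dot\cup\,P^2$, where $|J|\ge\varepsilon|I|\ge\eta_0|U'|$.

Every $u\in J$ satisfies $\pi(\mathcal B(u)\cap P^1)\le g\,\pi(P^1)$, so (b) gives $\pi(P^1)<g$. Moreover, $\pi(\mathcal B(Z_u)\cap P^2)\le g$ for $u\in J$. By (3.2), we have $\pi(\mathcal B(Z_u)\cap\Omega')>g$. Since $F\subseteq Z_u$, the set $P_0:=\mathcal B(F)\cap\Omega'$ satisfies $\pi(P_0)>g$.

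*Step 4: Too many bases.* Choose $u_1,\dots,u_t\in J$ independently and uniformly at random. Position $i$ has the two *letters* $\{u_i\}$ and $Z_{u_i}$. A *word* is the union of $F$ with one letter from each position. We show that, with positive probability, all $2^t$ words are independent.

A *pattern* is a sequence of distinct positions with a choice of one of the two letter types at each. There are at most $(2t)^j$ patterns of length $j$.

First consider a pattern of length $j\le R$, with letters $L_1,\dots,L_j$, and put $P_i:=P_{i-1}\cap\mathcal B(L_i)$. Condition on the first $j-1$ letters, and suppose that $\pi(P_{j-1})>g^j$. Since $g^j\ge\theta$, Lemma 3.1(ii) shows that $\pi(P_j)\le g^{j+1}$ has probability less than $\eta$.

There are at most $2(2t)^R$ patterns of lengths $1,\dots,R$. Hence, with probability greater than $1/2$, all these patterns satisfy $\pi(P_j)>g^{j+1}$. In that event,

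$$\text{the union of } F \text{ with at most } R \text{ letters from distinct positions is independent.}\tag{3.3}$$

If the rank is at most $R$, then (3.3) already implies that all words are independent.

Otherwise, Step 2 shows that a fixed vertex outside $F$ lies in a given letter with probability at most $\sigma/\varepsilon$. For letters $Z_{u_i}$, this follows from $|J|\ge\varepsilon|I|$. For letters $\{u_i\}$, it follows from $1/|J|<\sigma/\varepsilon$.

Suppose that (3.3) holds and that some word contains a circuit $C$. Cover $C\setminus F$ greedily, always taking a letter of this word that contains the smallest uncovered vertex. By (3.3), the process lasts more than $R$ steps. Thus there is a pattern of length $R$ in which each $L_i$ contains the smallest vertex of $C\setminus(F\cup L_1\cup\dots\cup L_{i-1})$.

That vertex is determined by $C$ and the earlier letters. For fixed $C$ and a fixed pattern, the event therefore has probability at most $(\sigma/\varepsilon)^R$. Summing over all circuits and patterns gives at most

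$$N\,(2t)^R(\sigma/\varepsilon)^R=\tfrac12 .$$

In either case, some choice of $u_1,\dots,u_t$ makes all words independent. Two words arising from different letter choices together contain some $Z_{u_i}\cup\{u_i\}$, which is dependent by (3.2). So no basis contains both, and $b\ge2^t>N$. This is a contradiction. □

## 4 A Branching Rule with Short Lists

The rule works in *rounds*. If the hypergraph has only one basis, the current node is a leaf. Otherwise, a round consists of three steps.

1. Apply Lemma 2.4 with $Z=\emptyset$, and continue in $\mathcal H/\emptyset^*$. For the rest of the round, all notation refers to this contraction. By (2.1), every vertex $u$ satisfies $p(\{u\})\le1-1/K$.

2. Consider each independent light set of the form $Z=(C\setminus\{u\})\cup\{y\}$, where $u\in C\in\mathcal C$ and $y\in V$. Split off $Z$ and forbid $\{Z\}$. Decompose the side node by Lemma 2.4.

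3. While the set $U$ of free variables is nonempty, choose $u\in U$ that represents the most members of $U$. Split off $\{u\}$, and forbid the singletons of the represented members.

Each node set aside in these steps lies over a known independent set. It is treated by a new round for the corresponding contraction, using Observation 2.2.

**Theorem 4.1.** *Every conflict hypergraph has a complete dependent set branching tree with $O(N^4)$ constraints per node and at most*

$$b^{\,O(\log N/\log\log\log N)}$$

*leaves. If the rank is at most a fixed number $r\ge2$, then there is such a tree with at most*

$$b^{\,O(\log N/\log\log N)}$$

*leaves, where the constant depends on $r$, and all its constraints have order at most $r$. Given $\mathcal B$, the trees can be constructed in time $N^{O(1)}$ per node.*

*Proof.* We first verify that the branchings are valid. For Steps 1 and 2, this follows from Lemmas 2.3 and 2.4.

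In Step 3, let $I$ be independent at the current node, and let $y\in I$ be represented by $u$. If $I\cup\{u\}$ contained a circuit $C$, then $u\in C$ and $(C\setminus\{u\})\cup\{y\}\subseteq I$. This set is light, so it is either dependent or was forbidden in Step 2. Both are impossible, and hence Lemma 2.3 applies. The node that remains after Step 3 has no free variables in the contraction and is a leaf.

Next, we count leaves. The numbers $N$, $K$, $R$, and $\Lambda$ stay fixed throughout the recursion. Consider a round for a hypergraph with $\beta\ge2$ bases.

Steps 1 and 2 set aside at most $nm+n^2m(nm+1)\le N^5$ nodes. Each of them leads to a contraction with at most $\beta/K$ bases.

By Lemma 3.2, each branching of Step 3 multiplies $|U|$ by at most $1-2^{-\Lambda}$. This step therefore sets aside at most $Q:=1+2^\Lambda\ln N$ nodes. Each of them leads to a contraction with at most $(1-1/K)\beta$ bases. Define

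$$\gamma:=\max\Big\{2,\ \frac{\log(3N^5)}{\log K},\ K\ln(3Q)\Big\}.$$

We show by induction that a hypergraph with $\beta$ bases produces at most $\beta^\gamma$ leaves. This is clear for $\beta=1$. For $\beta\ge2$, the number of leaves is at most

$$N^5(\beta/K)^\gamma+Q\,e^{-\gamma/K}\beta^\gamma+1\le\tfrac23\beta^\gamma+1\le\beta^\gamma .$$

It remains to choose $K$ and $R$ in

$$\gamma=O\Big(\frac{\log N}{\log K}+K\Lambda+K\log\log N\Big).$$

For arbitrary rank, take $K:=\max\{2,\lfloor(\log\log N)^{1/6}\rfloor\}$ and $R:=K^5$. Then

$$(4K)^R=2^{K^5\log(4K)}=(\log N)^{o(1)}.$$

By (3.1), $K\Lambda=(\log N)^{o(1)}+O(\log N/K)$. Thus $\gamma=O(\log N/\log\log\log N)$.

For rank at most $r$, take $R:=r$ and $K:=\max\{2,\lfloor(\log N)^{1/(2r+8)}\rfloor\}$. Then

$$K\Lambda=O(K^{r+4}\log\log N)=O\big(\sqrt{\log N}\,\log\log N\big),$$

and $\gamma=O(\log N/\log\log N)$.

Finally, along any path of the tree, one round adds $O(N^3)$ sets. Every new round follows the contraction of a nonempty set, so a path meets at most $n+1$ rounds. This gives lists of length $O(N^4)$. Each added set is a singleton, a subset of a circuit, or has the form $(C\setminus\{u\})\cup\{y\}$, so the order never exceeds $r$. All values $p(\cdot)$, and hence all saturations and representatives, are computed by scanning $\mathcal B$. □

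**Remark 4.2.** The list $\mathcal B$ can be computed beforehand by [9] or [12]. Starting from $\mathcal C$ alone, the trees are therefore constructed in time $N^{O(\log N/\log\log\log N)}$ and $N^{O(\log N/\log\log N)}$, respectively.

Conversely, every basis is the set of free variables of some leaf of a complete tree. By [14], under ETH no algorithm constructs complete trees for all hypergraphs in time $N^{o(\sqrt{\log N/\log\log N})}$.

## 5 Conflict Graphs of Small Fractional Chromatic Number

Let $\mathcal H$ be a graph $G$. Its *fractional chromatic number* $\kappa$ is the minimum of $s/k$ over all lists of $s$ independent sets that cover each vertex at least $k$ times. Bipartite graphs have $\kappa\le2$.

For $Y\in\mathcal I$, let $\overline\Gamma(Y)$ be the set of vertices without a neighbor in $Y$. A basis contains $Y$ if and only if it is contained in $\overline\Gamma(Y)$. Thus $\overline\Gamma(Y)$ determines $\mathcal B(Y)$.

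**Lemma 5.1.** *There are at most $b^\kappa$ distinct sets $\overline\Gamma(Y)$ with $Y\in\mathcal I$.*

*Proof.* We use Shearer's inequality [5]: if $W_1,\dots,W_s\subseteq V$ cover each vertex at least $k$ times, then every $\mathcal F\subseteq2^V$ satisfies

$$|\mathcal F|^k\le\prod_{i=1}^s\big|\{X\cap W_i: X\in\mathcal F\}\big| .$$

Choose the $W_i$ independent with $s/k=\kappa$, and let $\mathcal F$ be the family to be counted. The set $Y\cup(\overline\Gamma(Y)\cap W_i)$ is independent, and any basis $B$ containing it satisfies $B\cap W_i=\overline\Gamma(Y)\cap W_i$. Hence each factor is at most $b$. □

The following proof performs $w$ halving steps at once and merges equal outcomes. Halving is classical, see Littlestone [15]. A similar balance between the number and the length of groups of steps appears in [9].

**Theorem 5.2.** *Let $G$ be a conflict graph with fractional chromatic number $\kappa$. For every integer $w\ge2$, there is a complete tree with at most $b^{\kappa\lceil(\log b)/w\rceil}$ leaves whose constraints have order at most $w$. In particular, $G$ has a complete tree of size at most*

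$$2(n+1)^2\,b^{\,\kappa+2\sqrt{\kappa\log(n+1)}} .$$

*Proof.* For $b=1$, the root is a leaf. Otherwise, define

$$\mathcal Y:=\{Y\in\mathcal I:\ |Y|\le w,\ p(Y)\le2^{-|Y|}\}.$$

Partition $\mathcal Y$ into classes according to $\overline\Gamma(Y)$, and order the classes by nondecreasing $p(Y)$. The last class is $\{\emptyset\}$. We process the other classes in this order, forbidding one class per branching. Let $Y_0$ belong to the current class.

If $p(Y_0)\le2^{-w}$, split off $Y_0$. Lemma 2.3 applies, because an independent set containing a member of the class lies in $\overline\Gamma(Y_0)$. Apart from vertices fixed to zero, the contraction is an induced subgraph. It has at most $2^{-w}b$ bases and fractional chromatic number at most $\kappa$, and we treat it recursively.

If $p(Y_0)>2^{-w}$, every member of the class has fewer than $w$ elements. Let

$$W:=\{v\in V:\ p(Y_0\cup\{v\})>p(Y_0)/2\}.$$

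Any two vertices of $W$ lie in a common basis, so $W$ is independent. It contains every member of the class.

Let $I$ be independent at the current node and contain a member $Y$ of the class. If $v\in I\setminus W$, then $p(Y\cup\{v\})\le p(Y)/2$. Thus $Y\cup\{v\}$ belongs to an earlier class and is already forbidden, a contradiction. Hence $I\subseteq W$. We may therefore branch into a leaf that fixes all variables outside $W$ and a node that forbids the class.

The same argument with $Y_0=\emptyset$ shows that the final node is a leaf. By Lemma 5.1, there are at most $b^\kappa$ classes. The recursion has depth at most $\lceil(\log b)/w\rceil$, which proves the first claim.

For the second claim, take $w:=\max\{2,\lceil\sqrt{\kappa/\log(n+1)}\,\log b\rceil\}$. There are at most $b^{\kappa+\sqrt{\kappa\log(n+1)}}$ leaves and fewer than twice as many nodes. Each list has at most $(n+1)^w\le(n+1)^2\,b^{\sqrt{\kappa\log(n+1)}}$ members. □

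## 6 Comparison with Earlier Rules

We show that the earlier rules cannot attain the bounds of Theorem 4.1, even on graphs. The first example is an elementary instance of the decision tree barrier of [8, 13].

**Proposition 6.1.** *There are bipartite conflict graphs on which every complete tree built from neighborhood and hyperclique branchings has $b^{\Omega(\log N)}$ leaves, where $b=N^{\Omega(1)}$.*

*Proof.* Take $k$ disjoint copies of $K_{s,s}$ with $s=2^k$. Then $b=2^k$ and $N=2^{\Theta(k)}$. On this graph, both rules only fix variables. Each branching acts within one copy, and one of its children fixes just one variable.

Let $\mu_j$ be the smaller number of free variables on the two sides of copy $j$, and put $\Phi:=\prod_j(\mu_j+1)$. In a branching on copy $j$, the factor $\mu_j+1$ becomes at least $\mu_j$ in one child and at least $1$ in the other. So the values of $\Phi$ at the children sum to at least its value at the parent.

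At every leaf, $\Phi=1$. Thus there are at least $(s+1)^k\ge b^k$ leaves. □

This graph is easy for rules that fix several variables in both children, as in [11]. We claim no lower bound for such rules.

**Proposition 6.2.** *There are infinitely many conflict graphs with $b\le n$ on which every partition tree has a node with $2^{\Omega(n^{1/4}/\log n)}$ constraints.*

*Proof.* For every prime power $q$, there is a $(q+1)$-regular graph $T$ of girth $8$ with $2(q^3+q^2+q+1)$ points, see Benson [3]. For each ordered pair $(a,a')$ of adjacent points, create two vertices. Label both with the star consisting of $a$ and all its neighbors except $a'$. Two vertices are in conflict if their stars are disjoint. Then $n=\Theta(q^4)$.

Pairwise intersecting stars lie in a ball of radius $3$, which induces a tree. By the Helly property of subtrees, they share a point. Hence every independent set lies in one of the sets $B_a$ of vertices whose star contains $a$. The stars centered at $a$ intersect exactly in $a$, so the $B_a$ are pairwise incomparable and are precisely the bases.

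In a partition tree, always follow the child with fewer bases. After at most $\log b$ steps, a single basis $B_a$ remains. Therefore some sibling on this path has the bases $B_{a'}$ for a set $P$ of at least $(q+1)/\log b$ neighbors $a'$ of $a$. We take $P$ to consist of all such neighbors. The sibling does not have $B_a$.

For each $a'\in P$, choose one of the two vertices created for $(a,a')$. The resulting set lies in no basis of the sibling. After removing the vertex for $a'$, it lies in $B_{a'}$. So all $2^{|P|}$ choices are minimal dependent sets of the sibling and must appear in its list. □

## 7 Conclusion

The branchings characterized in [10] suffice to resolve every conflict hypergraph with polynomially many constraints per node and $N^{o(\log N)}$ nodes. Branching on single variables cannot guarantee this number of nodes, and exact partitions cannot guarantee lists of this length. The new rule first removes a polynomial family of light sets and then treats many variables through a single representative.

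We do not know whether the exponents are optimal. In particular, it is open whether every conflict graph has a complete tree of size polynomial in $N$. It is also open whether the exponent for general hypergraphs can be lowered to the order $\sqrt{\log N/\log\log N}$ known for dualization.
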